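# On the Number of Steps Needed for Minority Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lezane, Bachoc, Bolte and Loubes bound the time that idealized optimizers need to become aware of a hidden minority of amplitude $\psi$. They obtain $\psi^{-2}$ for gradient flow, $\psi^{-1}$ for sign and spectral flow, and $\log(1/\psi)$ for Newton flow on strongly convex losses. We ask how far such gains can go when steps are counted instead of time. For smooth nonconvex losses, we determine the optimal number of steps needed to reach the zone common to all optimizers, up to constants and in all parameters. It scales as $\psi^{-(p+1)/p}$ for randomized methods of order $p$, hence as $\psi^{-3/2}$ for second-order methods. For deterministic first-order methods on losses with Lipschitz gradient and Hessian, it is $\psi^{-7/4}$. The zone widens with the norm of the parameters, so the classical hard instances enter it too early. We replace them by a smoothed binary search that folds a long chain into a small ball.

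## 1 Introduction

A small group of samples leaves a small trace in the training loss, and an optimizer may run for a long time before that trace matters. Following Bachoc et al. (2025), Lezane et al. (2026) measure this delay by an entry time. The loss is $L=L_1+L_0$, and only the amplitude $\psi$ of the minority part $L_0$ is known. A trajectory becomes *minority aware* when its motion increases $L_1$ for some admissible decomposition.

Their upper bounds favour rescaled geometries over gradient descent. Their matching examples treat one flow at a time, with an initial loss gap that vanishes with $\psi$. This leaves open how much a better optimizer could gain.

**From flows to queries.** We count evaluations of the loss and its derivatives. This count does not depend on a choice of clock, and it allows arbitrary geometries, momentum, preconditioning and learning rates. The target is the condition
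$$|\nabla L(\theta)|\le\psi(|\theta|+D),$$
where $D$ is the offset in their model. It is a relative stationarity test, like the stopping rule of Liu and Nocedal (1989).

**Relative and absolute stationarity.** The absolute test $|\nabla L|\le\varepsilon$ is well understood. Methods of order $p$ need $\Theta(\varepsilon^{-(p+1)/p})$ queries (Nesterov and Polyak, 2006; Birgin et al., 2017; Carmon et al., 2020). For first-order methods under higher smoothness, Zhou (2026) proved the lower bounds $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$. Randomized versions are due to Zhou, Sugiyama and Suzuki (2026) and Zhang et al. (2026).

These lower bounds do not apply to the relative test, which becomes easier far from the origin. In the chain of Carmon et al. (2020), $N$ coordinates move one after another to a size $r$ and stay there. Gradients along the way have order $r^p$, and $Nr^{p+1}\approx1$. The norm reaches $r\sqrt N$, so the relative test is passed on the way unless $N\lesssim\psi^{-2(p+1)/(3p-1)}$. For $p=2$ this is $\psi^{-6/5}$, against an upper bound of $\psi^{-3/2}$. Their distance-based variant hides a global minimizer near the origin but keeps the long chain.

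**Main results.** We build a chain of $N$ unit links inside a ball of radius $O(N^{1/(p+1)})$. When a stretch of the chain is finished, one wider coordinate records the progress, and the finished coordinates are released towards zero. The geometric choice of widths follows the counterexamples to Sard's theorem of Whitney (1935) and Kupka (1965). Directions are hidden as in Woodworth and Srebro (2016) and Carmon et al. (2020).

This gives the optimal query count for every order (Theorem 4.1). The lower bound extends to the larger zones of sign and spectral descent, within a ball containing all critical points (Theorem 4.2). It also yields lower bounds for first-order methods on smoother losses (Theorem 4.3).

## 2 A query model for imbalanced learning

Fix an integer $p\ge1$ and set $k=p+1$. Positive constants $c,C$ depend only on $p$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm and
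$$\|D^jL\|=\sup_{\theta,\ |u|=1}|\partial_u^jL(\theta)|.$$

**The zones.** In Lezane et al. (2026), a minority loss is admissible if $|\nabla L_0(\theta)|\le\psi(|\theta|+D)$ everywhere, where $\psi,D>0$. Set
$$Z=\{\theta:\ |\nabla L(\theta)|\le\psi(|\theta|+D)\}.$$
By their gradient envelope lemma, $Z$ consists of the points that are critical for some admissible majority loss. Removing the equality case and the critical points of $L$ gives the minority aware zone of gradient descent. They show that this zone lies in the zone of every descent method.

Their zones for sign and spectral descent are
$$Z^{\rm SD}=\Big\{\|\nabla L\|_1<\psi\sqrt{|\operatorname{supp}\nabla L|}\,(|\theta|+D)\Big\},$$
$$Z^{\rm Spec}=\Big\{\|\nabla L\|_{\rm nuc}<\psi\sqrt{\operatorname{rank}\nabla L}\,(|\theta|+D)\Big\}.$$

**Assumption 2.1 (Loss class).** The loss $L:\mathbb R^d\to\mathbb R$ is $C^k$, with $\|D^kL\|\le\lambda$ and $L(0)-\inf L\le\Delta$.

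**Definition 2.1 (Entry count).** An algorithm of order $p$ chooses each query measurably from a random seed and the derivatives of orders $0,\dots,p$ at its earlier queries. It knows $d,\psi,D,\Delta,\lambda$. Its *entry count* is the index of its first query in $Z$. Let $\mathcal N_p$ be the least $T$ such that, in every dimension, some algorithm of order $p$ has entry count at most $T$ with probability at least $1/2$ on every loss satisfying Assumption 2.1.

We will use the radius and the dimensionless ratio
$$\varrho=(\Delta/\lambda)^{1/k},\qquad \Gamma=\frac{\lambda\varrho^p}{\psi(D+\varrho)}.$$

## 3 Folded chains and the minority aware zone

### 3.1 A smooth binary search

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Define two gates,
$$\alpha(t)=\chi(2-t),\qquad\beta(t)=\chi(t-3),$$
whose supports are disjoint. For $w\ge1$, define three ramps:
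$$\Phi(t)=\int_{-\infty}^t\chi(s+3)\chi(3-s)\,ds,\qquad \Lambda_w(t)=\int_0^t\chi(2s-1)\chi(4w+1-s)\,ds,$$
$$\nu(t)=\int_t^0\chi(-2s-1)\,ds.$$
Their derivatives of each positive order are bounded independently of $w$. Moreover:

- $0\le\Phi\le6$, and $\Phi'$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.
- $0\le\Lambda_w\le5w$, and $\Lambda_w'$ equals $1$ on $[1,4w]$ and vanishes outside $[1/2,5w]$.
- $\nu\ge0$ is nonincreasing, vanishes on $[-1/2,\infty)$, and has slope $-1$ on $(-\infty,-1]$.

Let $N=2^n$, and set
$$w_h=2^{h/k},\qquad R=w_n=N^{1/k},\qquad\mu=\frac1{100R}.$$
Put $H_0=6$ and $H_h=2H_{h-1}+5w_h$. Since $k\ge2$, we have $H_h\le Cw_h^k$.

A dyadic interval $I\subset\{1,\dots,N\}$ of length $2^h\ge2$ has two halves $I^-,I^+$ and a *pivot* $m=\max I^-$. For $(x,z)\in\mathbb R^N\times\mathbb R^N$, define $G_{\{i\}}=\Phi(z_i)$ and
$$G_I=H_{h-1}-\alpha\Big(\frac{x_m}{w_h}\Big)\big(H_{h-1}-G_{I^-}\big)+\Lambda_{w_h}(x_m)+\beta\Big(\frac{x_m}{w_h}\Big)G_{I^+}.\tag{1}$$
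As $x_m$ increases, the left half is first replaced by the constant $H_{h-1}$. Only then is the right half switched on. Write $G=G_{\{1,\dots,N\}}$.

**Lemma 3.1 (Search function).** The function $G$ is smooth, nonnegative and nondecreasing in each variable. Furthermore:

1. $\|D^jG\|\le CR^{k-j}$ for $0\le j\le k$.
2. The restriction of $(x,z)$ to the support of $\nabla G(x,z)$ has norm at most $CR$.
3. On the set $\{x_i<1/2\text{ for all }i\ge t\}$, $G$ depends only on $x_1,\dots,x_{t-1}$ and $z_1,\dots,z_t$.
4. If $x_N<1$, there is an index $i$ with $x_i\le4R$ such that
$$|z_i-x_i|\le1\quad\Longrightarrow\quad\partial_{x_i}G+\partial_{z_i}G-\nu'(x_i)\ge1.$$

Property 2 is the one the classical chain lacks: there, the corresponding norm can be of order $\sqrt N$.

### 3.2 From chains to losses

For a function $g$, write $x^\circ$ for the vector $x$ with all coordinates outside $\operatorname{supp}\nabla g(x)$ set to zero.

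**Definition 3.1 (Folded chain).** A folded chain of length $M$ and radius $B\ge R$ consists of a smooth $g:\mathbb R^M\to[0,\infty)$ and a penalty $P(x)=\sum_i\sigma_i^2\nu(x_i/\sigma_i)$, with $\sigma_i\ge1$, such that:

- **(a)** $\|D^jg\|\le CB^{k-j}$ for $0\le j\le k$;
- **(b)** $|x^\circ|\le CB$ for every $x$;
- **(c)** on $\{|x_i|<1/2\text{ for all }i\ge t\}$, $g$ depends only on $x_1,\dots,x_t$;
- **(d)** the function $f=P-g+\frac\mu2|x|^2$ satisfies $|\nabla f(x)|\ge c(1+\mu|x|)$ whenever $|x_M|<1/2$.

**Lemma 3.2 (Existence).** The function $g(x)=G(x,x)$, with all $\sigma_i=1$, is a folded chain of length $N$ and radius $R$. If $p=1$, then for every integer $S\ge1$ there is also a folded chain of length $NS$ and radius $4^{S-1}R$.

**Lemma 3.3 (Hidden embedding).** There is a constant $C_1\ge1$ with the following property. Take a folded chain and a number $B'\ge C_1B$. Let $a$ be a sufficiently large power of two. For every randomized algorithm, even one that receives derivatives of all orders, there is a smooth $F:\mathbb R^{a\times a}\to\mathbb R$ such that:

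1. $\|D^kF\|\le C_1$ and $F(0)-\inf F\le C_1B^k$.
2. Critical points have norm at most $C_1B$, and points with $F\le F(0)$ have norm at most $2B'$.
3. With probability at least $3/4$, the first $M$ queries satisfy $|\nabla F(\theta)|\ge c(1+\mu|\theta|)$.

For the first chain of Lemma 3.2, on the same event, those among these queries with $|\theta|\le B'$ also satisfy
$$\|\nabla F(\theta)\|_1\ge a/2,\qquad\|\nabla F(\theta)\|_{\rm nuc}\ge\sqrt a/2.\tag{2}$$

## 4 Entry counts and optimizer comparison

**Theorem 4.1 (Optimal entry count).** If $\Gamma\ge C$, then
$$\mathcal N_1\asymp\frac{\lambda^2}{\psi^2}\log\Big(1+\frac{\Delta}{\lambda D^2}\Big),$$
and for $p\ge2$,
$$\mathcal N_p\asymp\Gamma^{(p+1)/p}=\frac{\Delta\,\lambda^{1/p}}{\big(\psi(D+\varrho)\big)^{(p+1)/p}}.$$
The upper bounds are attained by deterministic algorithms. The lower bounds remain true if queries return derivatives of all orders, and if $L$ is $C^\infty$ with $\{L\le L(0)\}\subset\{|\theta|\le\varrho\}$.

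**Theorem 4.2 (Sign and spectral zones).** Let $\Gamma\ge C$, and let $a$ be a sufficiently large power of two. For every randomized algorithm there is a loss on $\mathbb R^{a\times a}$ satisfying Assumption 2.1, with all critical points in $\{|\theta|\le\varrho\}$, for which the following holds. With probability at least $3/4$, none of the first $c\,\Gamma^{(p+1)/p}$ queries lies in
$$\big(Z^{\rm SD}\cup Z^{\rm Spec}\big)\cap\{|\theta|\le D+\varrho\}.$$

**Theorem 4.3 (First-order methods on smoother losses).** Let $p\ge2$, $D=1$ and $\psi\le c$. For every deterministic first-order algorithm there is a smooth loss with $L(0)-\inf L\le1$ and $\|D^jL\|\le1$ for $2\le j\le p+1$, on which the entry count is at least
$$c\,\psi^{-(3p+1)/(2p)}.$$

On this class, deterministic first-order methods find a point with $|\nabla L|\le\psi$ in $O(\psi^{-7/4})$ queries when $p=2$ (Li and Lin, 2022). When $p=3$, $O(\psi^{-5/3}\log(1/\psi))$ queries suffice (Carmon et al., 2017). Such a point lies in $Z$, which gives the following table.

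| Algorithms | Orders of the bounded derivatives | Optimal entry count |
|---|---|---|
| First order | $2$ | $\Theta(\psi^{-2})$ |
| First order, deterministic | $2,3$ | $\Theta(\psi^{-7/4})$ |
| First order, deterministic | $2,3,4$ | $\psi^{-5/3}$, up to a logarithm |
| Second order | $3$ | $\Theta(\psi^{-3/2})$ |
| Order $p$ | $p+1$ | $\Theta(\psi^{-(p+1)/p})$ |

*Table 1: Entry counts into $Z$ as $\psi\to0$, with the other parameters fixed.*

These results limit the comparison of Lezane et al. (2026) in three ways.

— For $p=1$, gradient descent with learning rate $1/(2\lambda)$ is optimal. Neither another geometry nor momentum improves its worst case by more than a constant.

— The faster sign and spectral flows require smaller learning rates. Take $p=1$ and $\varrho\le D$. Suppose a discretization with rate $\eta$ always enters its zone, inside the ball of Theorem 4.2, within time $O(\Delta/(\psi D))$. Then $\eta=O(\psi D/\lambda)$. The ratio of learning rates, which their comparison treats as moderate, must therefore be of order at least $1/(\psi D)$ in the worst case.

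— The logarithmic rate of Newton flow has no counterpart in steps for nonconvex losses. With Hessians, the optimal count is $\psi^{-3/2}$.

## Appendix A. Auxiliary results and comments

### A.1 General comments

The hard losses are nonconvex, and their dimension grows as $\psi\to0$. They do not contradict the flow bounds or the experiments of Lezane et al. (2026). Three points remain open here:

— whether the restriction to a ball can be removed from Theorem 4.2;

— whether Theorem 4.3 holds for randomized algorithms;

— the optimal first-order exponent for $p\ge4$.

### A.2 Bounds

Let $f=P-g+\frac\mu2|x|^2$. If $\partial_ig(x)=0$, then $\partial_iP(x)$ and $\mu x_i$ cannot have opposite signs, so $|\partial_if|\ge\mu|x_i|$. Hence
$$|\nabla f(x)|\ge\mu\big(|x|-|x^\circ|\big).\tag{3}$$
We also use the following implication, obtained by taking a convex combination:
$$y\ge c\sigma\ \text{ and }\ y\ge t-C\sigma\quad\Longrightarrow\quad y\ge c'(\sigma+t)\qquad(\sigma,t\ge0).\tag{4}$$

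## Appendix B. Proofs of Sections 3 and 4

### B.1 Proof of Lemma 3.1

Induction in (1) gives $0\le G_I\le H_h$. Since $\alpha'\le0\le\beta'$, it also gives the componentwise inequality
$$\nabla G_I\ge\alpha(x_m/w_h)\nabla G_{I^-}+\Lambda_{w_h}'(x_m)\,e_{x_m}+\beta(x_m/w_h)\nabla G_{I^+}\ge0,\tag{5}$$
where $e_{x_m}$ is the basis vector of the variable $x_m$.

**The active branch.** Fix $(x,z)$ and start from $I_n=\{1,\dots,N\}$. From $I_h$, with pivot $m_h$, go to the left half if $x_{m_h}\le\frac52w_h$, and to the right half otherwise. This ends at some $I_0=\{b\}$.

At each level, the gate of the discarded half vanishes in a neighbourhood of $(x,z)$. Locally, $G$ therefore depends only on $x_{m_1},\dots,x_{m_n}$ and $z_b$. The pivots are distinct, since $m_h$ is an odd multiple of $2^{h-1}$.

**Property 2.** The derivative in $x_{m_h}$ vanishes unless $|x_{m_h}|\le5w_h$. The derivative in $z_b$ vanishes unless $|z_b|\le3$. Finally, $\sum_hw_h^2\le CR^2$.

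**Property 1.** The case $j=0$ is the bound on $H_n$. Fix a unit direction $u$. Let $u_0$ be the absolute value of its $z_b$ component, and $u_h$ that of its $x_{m_h}$ component. Set
$$v_h=\sum_{l\le h}u_l\,\frac{w_l}{w_h}.$$
Since $\sum_h u_h^2\le1$, Young's convolution inequality gives $\sum_hv_h^2\le C$.

Let $A_{0,h}=H_h$, and $A_{j,h}=|\partial_u^jG_{I_h}(x,z)|$ for $j\ge1$. Then $A_{j,0}\le Cu_0^j$. Leibniz's rule, applied to the one gate that remains in (1), gives
$$A_{j,h}\le A_{j,h-1}+Cu_h^j+C\sum_{i=1}^j\Big(\frac{u_h}{w_h}\Big)^iA_{j-i,h-1}.\tag{6}$$

We claim that $A_{j,h}\le Cw_h^{k-j}v_h$ for $1\le j<k$, and argue by induction on $j$. The earlier cases give $A_{j',h}\le Cw_h^{k-j'}$ for $0\le j'<j$. The increment in (6) is thus at most $Cu_hw_h^{k-j}$. Summing over levels and using $(w_l/w_h)^{k-j}\le w_l/w_h$ proves the claim.

For $j=k$, the claim bounds the increment by $C(u_h^2+u_hv_{h-1})$. By Cauchy–Schwarz, $A_{k,n}\le C$.

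**Property 3.** We prove it for every dyadic interval $I$ with $\min I\le t$, by induction on the length. It is clear for singletons. If the pivot satisfies $m\ge t$, then $G_I=G_{I^-}$ on the given set. If $m<t$, then $x_m$ is an allowed variable and both halves have minimum at most $t$.

**Property 4.** Descend from $\{1,\dots,N\}$ while maintaining $x_{\max I}<1$ and $\nabla G\ge\nabla G_I$. Go left if $x_m<1$, and go right if $x_m>4w_h$. The relevant gate equals $1$ in both cases, so (5) preserves both conditions.

If instead $1\le x_m\le4w_h$, then (5) gives $\partial_{x_m}G\ge1$, and we take $i=m$.

If this never happens, we reach a singleton $\{i\}$ with $x_i<1$ and $\partial_{z_i}G\ge\Phi'(z_i)$. When $x_i\le-1$, we have $-\nu'(x_i)=1$. Otherwise $|z_i-x_i|\le1$ implies $|z_i|\le2$, so $\Phi'(z_i)=1$. ∎

### B.2 Proof of Lemma 3.2

**One stage.** For $g(x)=G(x,x)$, conditions (a)–(c) follow from properties 1–3. If $x_N<1$, property 4 gives an index $i$ with
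$$\partial_if(x)\le-1+4R\mu\le-\tfrac12.\tag{7}$$
By (3), we also have $|\nabla f|\ge\mu|x|-C$. Now (4) gives (d).

**Several stages.** Let $k=2$ and $g_0(y)=G(y,y)+\Lambda_R(y_N)$. This function satisfies (a)–(c) with $B=R$. By property 4 when $y_N<1$, and by taking $i=N$ otherwise,
$$y_N\le4R\quad\Longrightarrow\quad\text{some }i\text{ has }y_i\le4R\text{ and }\partial_ig_0(y)-\nu'(y_i)\ge1.\tag{8}$$

Take $S$ consecutive blocks of $N$ coordinates, called stages. All coordinates of stage $s$ have scale $\sigma_s=4^{s-1}$, also in the penalty $P$. Write $x=(\sigma_1y^1,\dots,\sigma_Sy^S)$. Set $X_s=y^s_N/R$ and $X_0=5$. Define
$$\Psi(t)=\chi(t-1),\qquad\Xi(t)=\int_0^t\chi(\tau-2)\chi(5-\tau)\,d\tau,\qquad\Theta(t)=\int_t^\infty\chi(\tau+2)\chi(4-\tau)\,d\tau,$$
and
$$g(x)=\sum_{s=1}^S\sigma_s^2\Big[\beta(X_{s-1})\,g_0(y^s)+R\big(6+\Xi(X_s)-\Psi(X_s)\Theta(X_{s-1})\big)\Big].$$
We have $g\ge0$ because $0\le\Theta\le6$. The product $\Psi\Theta$ creates a gradient when a stage is advanced while its predecessor is not finished.

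*Condition (a).* The $s$-th term has $j$-th derivative at most $C(R\sigma_s)^{2-j}$. For $j=0,1$, these bounds sum geometrically. For $j=2$, use that each stage appears in at most two terms.

*Condition (c).* If $t$ belongs to stage $s$, then $X_l<1$ for all $l\ge s$ on the given set. The terms after the $s$-th are constant. The $s$-th term depends on stage $s$ only through $g_0$, which satisfies (c).

*Condition (b).* Fix $x$, and let $s\ge0$ be the largest index with $X_s>1$. The terms after the $(s+1)$-th have zero gradient. In any stage $l$, the support of $\nabla g$ lies in that of $\nabla g_0(y^l)$, except possibly for the last coordinate when $|X_l|\le5$. Hence
$$|x^\circ|\le CR\,4^s.\tag{9}$$

*Condition (d).* Now $s<S$. By (3), (4) and (9), it suffices to prove $|\nabla f|\ge c\,4^s$. The derivative of $f$ in the last coordinate of stage $l$ is $\sigma_lE_l$, where
$$\begin{aligned}E_l={}&\frac{X_l}{100}+\Psi'(X_l)\Theta(X_{l-1})\\&+\nu'(y_N^l)-\beta(X_{l-1})\partial_Ng_0(y^l)-\Xi'(X_l)-\frac{16}R\beta'(X_l)g_0(y^{l+1})+16\Psi(X_{l+1})\Theta'(X_l).\end{aligned}$$
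The last two terms are absent when $l=S$. Every term on the second line is nonpositive, and $0\le\Psi'\Theta\le12$.

If $X_s\ge4$, take $l=s+1$. If $X_s<4\le X_{s-1}$, take $l=s$. In both cases $\beta(X_{l-1})=1$, $\Theta(X_{l-1})=0$ and $X_l\le4$. By (8), some partial derivative of $f$ in stage $l$ is at most $-\sigma_l/2$.

Otherwise $s\ge2$ and $X_{s-1}<4$, and three cases remain.

- If $X_{s-1}\ge3$, then $\Xi'(X_{s-1})=1$ and $\Psi'(X_{s-1})=0$. Thus $E_{s-1}\le-1/2$.
- If $X_{s-1}<3$ and $X_s\ge2$, then $\Psi(X_s)=1$. For $X_{s-1}\ge-1$, we get $E_{s-1}\le0.03+12-16$. For $X_{s-1}<-1$, we have $\nu'=-1$ and $\Psi'=0$, so $E_{s-1}\le-1$.
- If $X_{s-1}<3$ and $1<X_s<2$, the whole second line of $E_s$ vanishes. Thus $E_s\ge1/100$.

In every case $|\nabla f|\ge c\,4^s$. ∎

### B.3 Proof of Lemma 3.3

**Random directions.** Let $a\ge M$. Let $h_r$, for $r\in\mathbb Z/a\mathbb Z$, be the rows of a Hadamard matrix. Take independent uniform signs $\xi_{ir}$. For $1\le i\le M$, let $u_i$ be the $a\times a$ matrix whose $r$-th row is $\xi_{ir}h_{r+i}/a$.

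The $u_i$ are independent and orthonormal. Their entries are $\pm1/a$, and their spectral norm is $a^{-1/2}$. For fixed $v\ne0$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle u_i,v\rangle|\ge\tfrac12\big)\le2\exp\big(-a/(8|v|^2)\big).\tag{10}$$
Write $Ux=\sum_ix_iu_i$.

**The loss.** Define a cutoff and a soft projection by
$$\zeta(\theta)=\chi\Big(2-\frac{|\theta|}{B'}\Big),\qquad q(\theta)=B'\frac{\theta}{|\theta|}\int_0^{|\theta|/B'}\chi(3-s)\,ds.$$
Then $q(\theta)=\theta$ for $|\theta|\le2B'$, and $|q|\le3B'$ everywhere. Set
$$F(\theta)=\frac\mu2|\theta|^2+P(U^\top q(\theta))-\zeta(\theta)\,g(U^\top q(\theta)).$$

We have $\|D^j\zeta\|\le C(B')^{-j}$ and $\|D^jq\|\le C(B')^{1-j}$. Also, $\|D^jP\|\le C$ for $2\le j\le k$, and $|\nabla P(x)|\le C|x|$. Since $q$ is the identity on the support of $\zeta$, condition (a) and the chain rule give $\|D^kF\|\le C$.

Moreover $F(0)\le0$ and $F\ge-CB^k$, while $F>0$ for $|\theta|\ge2B'$. This proves the bounds on the gap and on the sublevel set.

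**Its gradient.** Suppose $|\theta|\le2B'$, and put $x=U^\top\theta$. Since $g\ge0$ and $\zeta$ decreases radially,
$$\nabla F=\mu'\theta+U\big(\nabla P(x)-\zeta\nabla g(x)\big)\qquad\text{for some }\mu'\ge\mu.$$
Pair this with $\theta'=\theta-Ux^\circ$. We have $\langle\theta,\theta'\rangle=|\theta'|^2$. The $g$ term vanishes and the $P$ term is nonnegative. Thus
$$|\nabla F(\theta)|\ge\mu(|\theta|-CB).$$
For $|\theta|\ge2B'$, the penalty is nondecreasing along rays, so $|\nabla F|\ge\mu|\theta|$.

These bounds locate the critical points. As $\mu B\ge1/100$, they also give $|\nabla F|\ge c(1+\mu|\theta|)$ for $|\theta|\ge B'$, once $C_1$ is large.

For $|\theta|\le B'$, we have the orthogonal decomposition
$$\nabla F=U\nabla f(x)+\mu(\theta-Ux).\tag{11}$$
Condition (d) then gives the same bound, provided that $|\langle u_M,\theta\rangle|<1/2$. For the first chain, (7) and (11) give $|\langle\nabla F,u_i\rangle|\ge1/2$ for some $i$. Norm duality yields (2).

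**Hiding.** Fix the seed. Let $F_t$ be $F$ with $u_i$ replaced by zero for $i>t$. Run the algorithm, answering its $t$-th query $\theta_t$ with the derivatives of $F_t$. Then $\theta_t$ depends only on $u_1,\dots,u_{t-1}$. By (10), the event
$$|\langle u_i,q(\theta_t)\rangle|<\tfrac12\qquad\text{for all }1\le t\le i\le M$$
has probability at least $1-2M^2\exp(-a/(72B'^2))$. This exceeds $3/4$ for large $a$.

On this event, (c) shows that $F=F_t$ near $\theta_t$. The first $M$ queries are therefore those of the true run on $F$, and they all satisfy the proviso above. Averaging over the seed gives a fixed $U$ with the required probability. ∎

### B.4 Proof of the upper bounds in Theorem 4.1

We use the regularized Taylor method (Nesterov and Polyak, 2006; Birgin et al., 2017), with global minimization of the model. Only queries are counted.

Start at $\theta_0=0$. Let $T_t(h)$ be the Taylor polynomial of order $p$ of $L(\theta_t+h)$. Set $\theta_{t+1}=\theta_t+h_t$, where $h_t$ minimizes $T_t(h)+2\lambda|h|^k/k!$. For $p=1$, this is gradient descent with rate $1/(2\lambda)$.

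Taylor's inequalities, comparison with $h=0$ and stationarity of $h_t$ give
$$L(\theta_t)-L(\theta_{t+1})\ge\frac{\lambda}{k!}|h_t|^k,\qquad|\nabla L(\theta_{t+1})|\le\frac{3\lambda}{p!}|h_t|^p.$$
Global optimality of the first step also gives
$$L(\theta_1)\le L(\theta)+\frac{3\lambda}{k!}|\theta|^k\qquad\text{for every }\theta.$$
Hence $s_t=L(\theta_1)-L(\theta_t)$, which lies in $[0,\Delta]$ for $t\ge1$, satisfies $|\theta_t|\ge c(s_t/\lambda)^{1/k}$. If $t\ge2$ and $\theta_t\notin Z$, it follows that
$$s_t-s_{t-1}\ge c\,\phi(s_t),\qquad\phi(s)=\lambda^{-1/p}\Big(\psi\big(D+(s/\lambda)^{1/k}\big)\Big)^{k/p}.$$
Since $\phi$ is increasing, the number of such $t$ is at most
$$C\int_0^\Delta\frac{ds}{\phi(s)}=Ck\Big(\frac\lambda\psi\Big)^{k/p}\int_0^\varrho\frac{r^p\,dr}{(D+r)^{k/p}}.$$

For $p\ge2$, the last integrand is increasing, so the bound is at most $C\Gamma^{k/p}$. For $p=1$, the integrand is at most $r/(D^2+r^2)$, whose integral is $\frac12\log(1+\varrho^2/D^2)$. The three remaining queries are absorbed because $\Gamma\ge C$. ∎

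### B.5 Lower bounds: Theorems 4.1 and 4.2

Given $F$ from Lemma 3.3, set
$$r=\frac{\varrho}{2C_1B},\qquad L(\theta)=\frac{\lambda r^k}{C_1}F(\theta/r).$$
This loss satisfies Assumption 2.1, and its critical points have norm at most $\varrho$. With $B'=C_1B$, so do all points with $L\le L(0)$. An algorithm for $L$ becomes an algorithm for $F$ after rescaling. Thus, with probability at least $3/4$, its first $M$ queries satisfy
$$|\nabla L(\theta)|\ge c\lambda r^p\big(1+\mu|\theta|/r\big).\tag{12}$$

**All orders.** Use the first chain, so that $M=N$ and $B=R$. Then (12) gives
$$|\nabla L(\theta)|\ge c\lambda\frac{\varrho^p}{R^p}\Big(1+\frac{|\theta|}\varrho\Big)\ge\frac{c\,\Gamma}{R^p}\,\psi(D+|\theta|).$$
Choose the largest power of two $N$ with $R^p=N^{p/k}<c\Gamma$. The first $N$ queries miss $Z$, and $N\asymp\Gamma^{k/p}$. This proves the lower bound for $p\ge2$, and for $p=1$ when $\varrho\le D$.

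**The logarithm.** Let $p=1$ and $\varrho>D$. Use the second chain with $S=1+\lfloor\log_4(\varrho/D)\rfloor$. Then (12) gives
$$|\nabla L(\theta)|\ge\frac{c\lambda}R\big(4^{1-S}\varrho+|\theta|\big)\ge\frac{c\lambda}R(D+|\theta|).$$
Choose the largest power of two $N$ with $R=\sqrt N<c\lambda/\psi$. This is possible because $\lambda/\psi\ge\Gamma$. The first $NS$ queries miss $Z$, and
$$NS\asymp(\lambda/\psi)^2\log(1+\varrho^2/D^2).$$

**Sign and spectral zones.** Use the first chain with $B'=(D+\varrho)/r$. By (2), each of the first $N$ queries with $|\theta|\le D+\varrho$ satisfies
$$\min\Big\{\frac{\|\nabla L\|_1}{a},\ \frac{\|\nabla L\|_{\rm nuc}}{\sqrt a}\Big\}\ge c\lambda\frac{\varrho^p}{R^p}\ge\frac{c\,\Gamma}{2R^p}\,\psi(D+|\theta|).$$
The support has size at most $a^2$, and the rank is at most $a$. Choosing $N$ maximal with $R^p<c\Gamma/2$ proves Theorem 4.2. ∎

### B.6 Lower bound for first-order methods: Theorem 4.3

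In the spirit of the block chains of Zhou (2026), we replace each link by a block that takes many gradient queries to cross.

Let $J=\lceil R^{(p-1)/2}\rceil$. In $\mathbb R^{3J}$, let $e_{\rm in}$, $e_{\rm out}$ and $e$ be $J^{-1/2}$ times the indicators of the first $J$, the last $J$ and all coordinates, respectively. Thus $e_{\rm in}$ and $e_{\rm out}$ are unit vectors, $|e|^2=3$, and $\langle e,e_{\rm in}\rangle=\langle e,e_{\rm out}\rangle=1$. Set
$$Q(v)=\frac92J^2\sum_{l<3J}(v_{l+1}-v_l)^2.$$
This form is invariant under translation along $e$. The path Laplacian has spectral gap $4\sin^2(\pi/(6J))\ge4/(9J^2)$. Hence $2Q(v)\ge4|v|^2$ for $v\perp e$.

For $y=(y^1,\dots,y^N)\in(\mathbb R^{3J})^N$, put $z_i=\langle e_{\rm in},y^i\rangle$ and $x_i=\langle e_{\rm out},y^i\rangle$. Define
$$f_0(y)=\sum_i\big(Q(y^i)+\nu(x_i)\big)-G(x,z),\qquad f=f_0+\frac\mu2|y|^2.$$
Since $J^2\le CR^{k-2}$, Lemma 3.1 gives $\|D^jf\|\le CR^{k-j}$ for $2\le j\le k$, and $f(0)-\inf f\le CR^k$.

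**The gradient exceeds $1/4$ when $x_N=0$.** Take the index $i$ from property 4. The $i$-th block of $\nabla f$ is
$$\gamma=\nabla Q(y^i)+\mu y^i-\tau_1e_{\rm in}-\tau_2e_{\rm out},$$
where $\tau_1=\partial_{z_i}G\ge0$ and $\tau_2=\partial_{x_i}G-\nu'(x_i)\ge0$. Write $y^i=se+v$ with $v\perp e$. Both $|x_i-s|$ and $|z_i-s|$ are at most $|v|$, so $s\le4R+|v|$.

Suppose $|\gamma|\le1/4$. Pairing $\gamma$ with $e$ and with $v$ gives
$$\tau_1+\tau_2\le3\mu s+\frac{\sqrt3}4\le0.56+0.03|v|,\qquad4|v|\le\frac14+\tau_1+\tau_2.$$
Thus $|v|\le1/4$ and $\tau_1+\tau_2<1$. But then $|x_i-z_i|\le1/2$, and property 4 gives $\tau_1+\tau_2\ge1$, a contradiction.

**The gradient grows with $|y|$.** Let $b_i$ be the maximum of $0$ and of those variables among $x_i,z_i$ in which $G$ has a nonzero derivative. By property 2, the vector $\hat y=(b_ie)_i$ has norm at most $CR$. Every term in
$$\langle\nabla f_0,y-\hat y\rangle=\sum_i\Big[2Q(y^i)+\big(\nu'(x_i)-\partial_{x_i}G\big)(x_i-b_i)-\partial_{z_i}G\,(z_i-b_i)\Big]$$
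is nonnegative. Therefore $|\nabla f|\ge\mu(|y|-2|\hat y|)\ge\mu|y|-C$. By (4),
$$x_N=0\quad\Longrightarrow\quad|\nabla f(y)|\ge c(1+\mu|y|).\tag{13}$$

**Hiding.** For $1\le i\le N$ and $J\le l\le2J$, consider the coordinate subspace formed by the blocks before $i$ and the first $l$ coordinates of block $i$. List these $T=N(J+1)$ subspaces increasingly as $V_1\subset\dots\subset V_T$. Let $V_{T+1}$ be the whole space.

On the subspace with index $(i,l)$, we have $x_j=0$ for all $j\ge i$. Property 3 and the tridiagonal form of $Q$ then give $\nabla f_0(V_t)\subset V_{t+1}$. Also, $x_N=0$ on $V_T$.

We now use the resisting oracle of Carmon et al. (2020). In dimension $3JN+T$, let
$$F(\theta)=f_0(U^\top\theta)+\frac\mu2|\theta|^2,$$
where $U$ has orthonormal columns. Fix in advance the columns for $V_1$. After seeing the query $\theta_t$, choose the new columns for $V_{t+1}$ orthogonal to all earlier columns and to $\theta_1,\dots,\theta_t$.

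Then $U^\top\theta_t\in V_t$, and the value and gradient at $\theta_t$ involve only columns already chosen. The answers are therefore consistent with the final $U$. By (13) and the decomposition (11), all $T$ queries satisfy $|\nabla F|\ge c(1+\mu|\theta|)$.

**Scaling.** Set $L(\theta)=cR^{-k}F(R\theta)$, with $c$ small enough that the gap and all derivatives of orders $2,\dots,k$ are at most $1$. The first $T$ queries satisfy
$$|\nabla L(\theta)|\ge cR^{-p}(1+|\theta|).$$
Choose $N$ maximal with $cR^{-p}>\psi$. These queries miss $Z$, and
$$T\ge R^{\,p+1+(p-1)/2}\ge c\,\psi^{-(3p+1)/(2p)}.\qquad∎$$

## References

- F. Bachoc, J. Bolte, R. Boustany, J.-M. Loubes (2025). When majority rules, minority loses: bias amplification of gradient descent. *NeurIPS*.
- E. Birgin, J. Gardenghi, J. Martínez, S. Santos, Ph. Toint (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163.
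- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- I. Kupka (1965). Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. AMS* 16.
- C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes (2026). On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.
- H. Li, Z. Lin (2022). Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*.
- D. Liu, J. Nocedal (1989). On the limited memory BFGS method for large scale optimization. *Math. Program.* 45.
- Yu. Nesterov, B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
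- H. Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- H. Zhang et al. (2026). Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074.
- D. Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
- H. Zhou, M. Sugiyama, T. Suzuki (2026). Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
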